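# Policy Space Identification with Fewer Demonstrations than Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of deciding, from demonstrations, which of the $d$ parameters of an exponential-family policy an agent controls. Metelli, Manneschi and Restelli (2019) bound the errors of a likelihood ratio rule. For bounded condition number, their theorem asks for $\widetilde O(d^2/\Delta)$ demonstrations, where $\Delta$ is the smallest log-likelihood gap. Under the same assumptions, we give a rule that needs $\widetilde O(1/\Delta+\sqrt{d/\Delta}+d^{2/3})$ demonstrations. We prove that this is minimax optimal, up to logarithmic factors, whenever $\Delta\le d^{-1/3}$, and that the likelihood ratio rule needs order $d/\sqrt\Delta$ demonstrations with any critical value. The main step estimates each parameter with error $\widetilde O(n^{-1/2}+\sqrt d/n)$ from $n$ samples, without sparsity, for $d$ almost as large as $n^{3/2}$.

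## 1 Introduction

What a Reinforcement Learning agent can achieve depends on its *policy space*. A supervisor who tunes the environment for the agent, or imitates it, benefits from knowing that space. Metelli, Manneschi and Restelli (2019; journal version 2022) turned this into a testing problem. The agent's policy belongs to a known family with $d$ parameters, those that it does not control are zero, and a Generalized Likelihood Ratio (GLR) test is run on each one. Their main result, Theorem 4.2 of the 2019 version, bounds the significance and the power of this rule for the exponential family. Both exponents decay as $1/d^2$.

Part of this dependence can be removed with known tools. Finite-sample bounds on the full likelihood ratio are of order $d$ (Ostrovskii and Bach 2021; for logistic regression, Chardon, Pathak and Zhivotovskiy 2026). A single coordinate of the maximum likelihood estimate has a bias of order $d/n$ (Portnoy 1988), which the jackknife makes negligible when $n\gg d^{3/2}$ (Lin et al. 2024). The closest results come from higher-order bias correction (Zhou, Li and Zhang 2021). Koltchinskii and Li (2023) estimate $s$-smooth functionals in exponential families at rate $n^{-1/2}+(d/n)^{s/2}$. Chang and Kuchibhotla (2026) reach the parametric rate for $d$ up to $n/\mathrm{polylog}(n)$. These guarantees rely on a consistent estimate of the whole parameter vector, so they need $n\gg d$.

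In this paper, we show that identification is possible with polynomially fewer samples than parameters. For bounded condition number, error probability $\delta$ and $x=\log(d/\delta)$, the sample sizes compare as follows.

| Rule | Order of the sample size |
|---|---|
| GLR, bound of Metelli et al. | $d^2x/\Delta$ |
| GLR, tight (Proposition 4.1, Theorem 4.3) | $x/\Delta+d/\sqrt\Delta$ |
| **New rule (Theorem 4.2)** | $x/\Delta+\sqrt{dx/\Delta}+d^{2/3}x^{O(1)}$ |
| Any rule, lower bound (Theorem 4.3) | $x/\Delta+\sqrt{d/\Delta}/\log^2d$ |

For instance, at $\Delta=d^{-1/3}$ and up to logarithms, the original bound is $d^{7/3}$, the GLR rule needs $d^{7/6}$, and the optimal sample size is $d^{2/3}$.

The rule runs gradient descent on demonstrations with random complex weights. Cancelling bias with imaginary noise is an idea of Stefanski (1989), and the averaged output behaves like the U-statistic expansions of Zhou, Li and Zhang (2021). The new difficulty is that, for $n\ll d$, the iterates are far from the true parameter and far from the real axis, where the partition function may vanish. We show that they avoid its zeros by applying Gaussian decoupling, in the style of Maurey and Pisier (Pisier 1986), to plurisubharmonic functions instead of convex ones.

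Section 2 gives the background and Section 3 the rule. Section 4 states the upper and lower bounds. All proofs are in Appendix A.

## 2 Preliminaries

**Exponential Family.** The policies have densities
$$\pi_\theta(a|s)=h(a)\exp\{\theta\cdot\mathbf t(s,a)-A(\theta,s)\},\qquad\theta\in\mathbb R^d .$$
A dataset consists of $n$ independent pairs $(s_t,a_t)$ with $a_t\sim\pi_{\theta^*}(\cdot|s_t)$. We write $\bar A(\theta)=\frac1n\sum_tA(\theta,s_t)$, so that $\nabla^2\bar A$ is the empirical Fisher information matrix. At a complex $\theta$, $\nabla A(\theta,s)$ means $\nabla Z/Z$, where $Z=e^{A(\cdot,s)}$ is the entire partition function. It is defined wherever $Z\ne0$.

**Identification.** The target is $I^*=\{i:\theta^*_i\neq0\}$. A rule with output $\widehat I$ is *$\delta$-correct* if $\Pr(\widehat I\ne I^*)\le\delta$. We let $\alpha$ be the average of $\Pr(i\in\widehat I)$ over $i\notin I^*$, and $\beta$ the average of $\Pr(i\notin\widehat I)$ over $i\in I^*$. With $\ell(\theta)=-\mathbb E\log\pi_\theta(a|s)$, the *gap* is
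$$\Delta=\min_{i\in I^*}\ \inf_{\theta:\,\theta_i=0}\{\ell(\theta)-\ell(\theta^*)\}.$$

**The GLR Rule.** Let $\lambda_i$ be twice the decrease of the maximized log-likelihood caused by imposing $\theta_i=0$. The GLR rule selects the indexes whose $\lambda_i$ exceeds a critical value.

We use the assumptions of Metelli et al.

**Assumption 2.1 (Subgaussianity).** For all $\theta$, $s$ and $u\in\mathbb R^d$,
$$\mathbb E_{a\sim\pi_\theta(\cdot|s)}\,e^{u\cdot(\mathbf t(s,a)-\nabla A(\theta,s))}\le e^{\sigma^2|u|^2/2}.$$

**Assumption 2.2 (Curvature).** For each dataset used, $\nabla^2\bar A(\theta)\succeq\lambda_{\min}I$ for all $\theta$.

All probabilities are conditional on the states. The *condition number* is $\kappa=\sigma^2/\lambda_{\min}\ge1$. In this notation, the theorem of Metelli et al. gives $\delta$-correctness for $n=O(\kappa^2d^2\log(d/\delta)/\Delta)$.

## 3 Policy Space Identification with Complex Weights

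Fix $\delta\in(0,1/2)$ and a large absolute constant $C_1$. Set
$$q=\lceil C_1\kappa\log(n/\delta)\rceil,\qquad p=q^5,\qquad\Lambda=200p^5 .$$

### 3.1 The Weights

Let $L_l$ be the Legendre polynomials, and define
$$k_0=\sum_{l=0}^p(l+\tfrac12)L_l(0)L_l,\qquad k_1=\sum_{l=0}^p(l+\tfrac12)L_l'(0)L_l .$$
Let $\nu$ be the signed measure on $\mathbb C$ with density $\Lambda^{-3}k_1(a/\Lambda)k_0(b/\Lambda)$ at $a+\mathrm ib$, for $|a|,|b|\le\Lambda$. By orthogonality,
$$\int\varphi\,d\nu=\partial_a\varphi(0)\quad\text{for every polynomial }\varphi(a,b)\text{ of degree at most }p. \tag{1}$$
On $[-1,1]$ we have $|L_l|\le1$, and $|L_l'(0)|\le l$. So the density of $\nu$ is at most $1/(50\Lambda^2)$ in modulus, which is less than half the density of $\mathcal N_{\mathbb C}(0,\Lambda^2)$ on the square. Therefore
$$\mathcal W=\tfrac12\delta_0+\tfrac12\mathcal N_{\mathbb C}(0,\Lambda^2)+\nu$$
is a probability measure. A weight $w\sim\mathcal W$ satisfies
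$$\mathbb Ew=1,\qquad\mathbb Ew^k=0\quad(2\le k\le p). \tag{2}$$

### 3.2 The Identification Rule

**Algorithm 1.** The input consists of $\sigma$, $\lambda_{\min}$, $\delta$ and two independent datasets of size $n$.

1. Let $\theta^{(0)}$ maximize the likelihood of the first dataset, or be $0$ if there is no unique maximizer. The remaining steps use the second dataset.
2. Put $Y_t=\mathbf t(s_t,a_t)-\nabla A(\theta^{(0)},s_t)$.
3. For $w\in\mathbb C^n$ and $j=0,\dots,q-1$, put
$$\theta^{(j+1)}=\theta^{(j)}+\sigma^{-2}\Big(\nabla\bar A(\theta^{(0)})-\nabla\bar A(\theta^{(j)})+\frac1n\sum_tw_tY_t\Big).$$
4. Let $\Psi(w)=\theta^{(q)}-\theta^{(0)}$ if this vector is defined and has norm at most $n^4/\sigma$. Otherwise let $\Psi(w)=0$.
5. Return $\widehat\theta=\theta^{(0)}+\operatorname{Re}\mathbb E_{w\sim\mathcal W^{\otimes n}}\Psi(w)$.

**Identification Rule 3.1.** Given a critical value $c$, output $\widehat I=\{i:\sigma|\widehat\theta_i|>c\}$.

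## 4 Analysis for the Exponential Family

**Concentration Result.** Each coordinate of $\widehat\theta$ is accurate even when the vector as a whole cannot be estimated.

**Theorem 4.1.** *There are absolute constants $C_0,C_1,C_2$ with the following property. Suppose that Assumptions 2.1 and 2.2 hold and that $n\ge q^{C_0}d^{2/3}$. Then, for each $i$, with probability at least $1-\delta$,*
$$\sigma|\widehat\theta_i-\theta_i^*|\le\varepsilon:=C_2\left(\kappa\sqrt{\frac{\log(1/\delta)}n}+\kappa^3\frac{\sqrt{d\log(1/\delta)}}n\right).$$
*Assumption 2.2 is needed only on the ball $\sigma|\theta-\theta^*|\le q^2\sqrt{d/n}$.*

The last sentence matters for Boltzmann policies. Their Fisher information degenerates as $|\theta|\to\infty$, so they never satisfy the global assumption.

**Identification Rule Analysis.** The following is our main result.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, Identification Rule 3.1 with $c=\varepsilon$ satisfies $\alpha\le\delta$. If $\Delta>2\varepsilon^2$, it also satisfies $\beta\le\delta$. Consequently, when run with $\delta/d$ in place of $\delta$, it is $\delta$-correct as soon as*
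$$n\ \ge\ C\left(\frac{\kappa^2x}{\Delta}+\kappa^3\sqrt{\frac{dx}{\Delta}}\right)+d^{2/3}(C\kappa x)^{C},\qquad x=\log\frac d\delta,$$
*where $C$ is an absolute constant.*

For comparison, the classical expansion of the maximum likelihood estimate gives the following for the original rule.

**Proposition 4.1.** *Under Assumptions 2.1 and 2.2, let $\Delta\le1$ and $x=\log(d/\delta)$. The GLR rule with a suitable critical value is $\delta$-correct for $n\ge C\kappa^4(x/\Delta+d/\sqrt\Delta)$.*

**Lower Bounds.** Call a policy space *regular* if it has a single state and satisfies both assumptions with $\sigma^2=4$ and $\lambda_{\min}=1/2$.

**Theorem 4.3.** *There are absolute constants $c_0,d_0>0$ such that the following holds for $d\ge d_0$, $\Delta\le c_0$ and $\delta\le1/8$.*

1. *In some regular space, every rule that is $\delta$-correct for all $\theta^*$ with gap at least $\Delta$ needs*
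$$n\ge c_0\left(\frac{\log(d/\delta)}\Delta+\frac{\sqrt{d/\Delta}}{\log^2d}\right).$$
2. *In some regular space, the GLR rule needs $n\ge c_0\,d/\sqrt\Delta$ for the same guarantee, whatever its critical value.*

Thus, for bounded $\kappa$ and $\delta\ge d^{-O(1)}$, Theorem 4.2 is optimal up to logarithmic factors when $\Delta\le d^{-1/3}$, and up to a constant when $\Delta\le1/d$.

## 5 Discussion and Conclusions

For well-conditioned policy spaces and $\Delta\le d^{-1/3}$, identification takes $\widetilde\Theta(1/\Delta+\sqrt{d/\Delta})$ demonstrations, which can be far fewer than the number of parameters. The GLR rule does not attain this rate.

The result has three limitations.

- For $\Delta>d^{-1/3}$ the bounds do not match. At a constant gap they are $\sqrt d$ and $d^{2/3}$, up to logarithms, and we do not know the correct exponent.
- The exponent $C_0$ is large, and the rule evaluates partition functions at complex points. We make no claim about its practical performance.
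- The dependence on $\kappa$ is polynomial and not optimized. The gain therefore concerns high-dimensional action spaces, since a Boltzmann policy with $k$ actions has $\kappa\ge d/k$.

## A Proofs and Derivations

### A.1 Conventions and Tools

In the upper bounds we rescale so that $\sigma=1$. Then $\nabla^2A(\theta,s)\preceq I$. The letter $C$ denotes absolute constants. We choose $C_1$ large and then $C_0$ large, and the constants in $O(\cdot)$ depend on neither. Put $K=q^3$ and $\varrho=d^{2/3}/n\le q^{-C_0}$. We often use
$$\kappa\le q,\quad\log n\le q,\quad q^{C_0}\le n,\quad d\le n^{3/2},\quad\frac{\sqrt d}n=\varrho\,d^{-1/6},\quad\frac d{n^{3/2}}=\varrho^{3/2}.$$

The product $u\cdot v$ is bilinear. The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ are the Frobenius and Schatten-4 norms; on vectors, both equal the Euclidean norm $|\cdot|$. For a random vector or matrix $Z$, we write $\|Z\|_{L^m}=(\mathbb E\|Z\|_4^m)^{1/m}$. The symbols $\gamma,\eta$ denote independent standard complex Gaussian vectors, and $g$ a standard real one. A real random vector $X$ is *subgaussian* if $\mathbb Ee^{u\cdot X}\le e^{|u|^2/2}$ for all real $u$.

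We use four standard facts, with $m\ge2$.

- **(F1) Talagrand's comparison theorem** (Vershynin 2018, Theorems 8.5.5 and 8.6.1). For subgaussian $X$ and any seminorm $N$, $\|N(X)\|_{L^m}\le C\sqrt m\,\mathbb EN(g)$. In particular, $\|X^TBX'\|_{L^m}\le Cm\|B\|_2$ for independent subgaussian $X,X'$.
- **(F2) Burkholder's inequality.** Vector-valued martingale differences satisfy $\|\sum\xi_t\|_{L^m}\le Cm(\sum\|\xi_t\|_{L^m}^2)^{1/2}$.
- **(F3) Hypercontractivity.** A polynomial $\varphi$ of degree $k$ in Gaussian variables satisfies $\|\varphi\|_{L^m}\le(Cm)^{k/2}\|\varphi\|_{L^2}$.
- **(F4) Sub-mean inequality.** For entire $f$, the function $\log^+|f|$ is plurisubharmonic. A nonnegative plurisubharmonic $\Phi$ satisfies $\Phi(y)\le\mathbb E\Phi(y+\xi)$ whenever the law of $\xi$ is invariant under multiplication by unit complex numbers.

**Lemma A.1.** *For deterministic matrices $Z_t$,*
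$$\mathbb E\Big\|\sum_t\gamma_tZ_t\Big\|_4^4=\Big\|\sum_tZ_tZ_t^*\Big\|_2^2+\Big\|\sum_tZ_t^*Z_t\Big\|_2^2 .$$
*For matrices indexed by $k$-tuples $t$,*
$$\Big\|\sum_t\gamma_{t_1}\cdots\gamma_{t_k}Z_t\Big\|_{L^m}\le(Ckm)^{k/2}\Big(\sum_t\|Z_t\|_4^2\Big)^{1/2}.$$

*Proof.* The identity is Wick's formula. Together with (F1), it gives the inequality for $k=1$. In general, take independent copies $\eta_1,\dots,\eta_{k-1}$ of $\gamma$, and let $\gamma^{(a)}=\gamma+\sum_le^{2\pi\mathrm ial/k}\eta_l$ for $a=1,\dots,k$. These vectors are independent, their entries have variance $k$, and
$$\mathbb E\big[\gamma^{(1)}_{t_1}\cdots\gamma^{(k)}_{t_k}\,\big|\,\gamma\big]=\gamma_{t_1}\cdots\gamma_{t_k}.$$
Apply Jensen's inequality. Then apply the case $k=1$ to one vector at a time, using Minkowski's inequality. ∎

**Lemma A.2.** *Let $M(u)=\mathbb Ee^{u\cdot X}$ with $X$ subgaussian. If $|v|\le1$ and $\sqrt p\,\|J\|_4\le1/C$, then*
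$$\|M(v+J\gamma)-1\|_{L^p}\le C(|v|+\sqrt p\,\|J\|_4).$$

*Proof.* We have $|M(v)-1|\le C|v|$. The part of degree $k\ge1$ in $\gamma$ is $\varphi_k=\mathbb E_X[e^{v\cdot X}(X^TJ\gamma)^k]/k!$. With $X'$ an independent copy of $X$, Cauchy–Schwarz and (F1) give
$$\mathbb E|\varphi_k|^2=\frac1{k!}\mathbb E\big[e^{v\cdot X+\bar v\cdot X'}(X^TJJ^*X')^k\big]\le(C\|J\|_4^2)^k .$$
Apply (F3) and sum over $k$. ∎

### A.2 Results on Cumulant Tensors

Let $T$ be a tensor with $m\ge2$ legs of dimension $d$. For complex matrices $A_1,\dots,A_m$ with $d$ rows, let $T[A_1,\dots,A_m]$ be the array of the values of $T$ on all tuples of columns. Define
$$\|T\|_\star=\sup\{\|T[A_1,\dots,A_m]\|_2:\ \|A_l\|_4\le1\text{ for all }l\}.$$
Leaving any one leg free and filling the others produces a matrix $W$ with $d$ rows. By Hölder's inequality for Schatten norms and its equality case, $\|T\|_\star$ is also the supremum of $\|W\|_4$. It follows that:

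- $\|\cdot\|_\star$ is the operator norm when $m=2$;
- it is submultiplicative when two tensors are contracted along one leg;
- inserting a vector $v$ multiplies it by at most $|v|$.

A $k$-linear map into $\mathbb C^d$ is regarded as a tensor with $k+1$ legs.

**Lemma A.3.** *The $m$-th cumulant tensor of a subgaussian vector has $\star$-norm at most $(Cm)^{2m}$.*

*Proof.* Let $Z=\sum_{l=1}^me^{2\pi\mathrm il/m}X_l$, with independent copies $X_l$. The cumulants of $Z$ of order below $m$ vanish, so the tensor equals $\frac1m\mathbb EZ^{\otimes m}$ (Good 1975). For an independent copy $Z'$, Hölder's inequality and (F1) give
$$\big\|(\mathbb EZ^{\otimes m})[A_1,\dots,A_m]\big\|_2^2=\mathbb E\prod_lZ^TA_lA_l^*\overline{Z'}\le(Cm^3)^m\prod_l\|A_l\|_4^2 .\qquad∎$$

Call a random vector *admissible* if it has the form $b+X+\mathrm iX'$, where $b$ is deterministic, $|b|\le d^{1/4}$, and $X,X'$ are subgaussian.

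**Lemma A.4.** *Let $U_1,\dots,U_j$ be independent and admissible.*

*(a) If $T$ has $j+1$ legs, then $\|T[U_1,\dots,U_j,\cdot]\|_{L^m}\le(Cm)^{j/2}d^{(j+1)/4}\|T\|_\star$.*

*(b) If $T$ has three legs, then $\|T[U_1,\cdot,\cdot]\|_{L^m}\le C\sqrt{md}\,\|T\|_\star$.*

*Proof.* (a) Expand each $U_l$ into its three terms. By (F1), each subgaussian argument can be replaced by the identity matrix at the cost of a factor $C\sqrt m$. Then use $\|I\|_4=d^{1/4}$ and $|b|\le d^{1/4}$.

(b) The deterministic part has Schatten-4 norm at most $|b|d^{1/4}\|T\|_\star$. For the others, use (F1), and then Jensen's inequality with $g=\sqrt2\operatorname{Re}\gamma$. It remains to bound $\mathbb E\|T[\gamma,\cdot,\cdot]\|_4^4$. By Lemma A.1 this is the sum of $\|W\|_4^4$ over two flattenings $W$, each with one free leg and two identities. Each satisfies $\|W\|_4\le\sqrt d\,\|T\|_\star$. ∎

### A.3 Expansion of the Iterates

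Put $R=q^2\sqrt{d/n}$, so that $R\le d^{1/4}$. By (F1), with probability at least $1-e^{-q}$ the average score $\xi$ of the first dataset at $\theta^*$ satisfies $|\xi|\le C\sqrt{qd/n}$. On the sphere $|\theta-\theta^*|=R$, the average negative log-likelihood then exceeds its value at $\theta^*$ by at least $R^2/(2\kappa)-R|\xi|>0$. By convexity, $|\theta^{(0)}-\theta^*|\le R$. **From now on we condition on such a first dataset.**

Write $Y_t=X_t+b_t$, where the $X_t=\mathbf t(s_t,a_t)-\nabla A(\theta^*,s_t)$ are independent and subgaussian, and $|b_t|\le R$. Define
$$D=\frac1n\sum_t(w_tY_t-b_t)=\frac1n\sum_tw_tX_t+\Xi,\qquad\Xi=\frac1n\sum_t(w_t-1)b_t .$$
By (F2),
$$\|\Xi\|_{L^p}\le q^{O(1)}\sqrt d/n. \tag{3}$$

The noiseless iteration is $\vartheta_0=\theta^{(0)}$, $\vartheta_{j+1}=\vartheta_j-\nabla\bar A(\vartheta_j)+\nabla\bar A(\theta^*)$. It contracts towards $\theta^*$ by a factor $1-1/\kappa$. So it stays in the ball of radius $R$, and $|\vartheta_q-\theta^*|\le1/n$.

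Let $M_{j,t}$ be the moment generating function of the centered sufficient statistic under $\pi_{\vartheta_j}(\cdot|s_t)$, and let $\Gamma_j=\frac1n\sum_t\log M_{j,t}$. The deviations $\zeta_j=\theta^{(j)}-\vartheta_j$ satisfy
$$\zeta_0=0,\qquad\zeta_{j+1}=\zeta_j-\nabla\Gamma_j(\zeta_j)+D. \tag{4}$$
As a function of $D$, $\zeta_j$ is holomorphic near $0$. Let $P_j(y)=\sum_{k=1}^Kf_{j,k}[y^k]$ be its Taylor polynomial, with symmetric $k$-linear maps $f_{j,k}$. These maps are real and deterministic.

**Lemma A.5.** *For $j\le q$, we have $\|f_{j,1}\|_\star\le\kappa$ and $\|f_{j,2}\|_\star\le C\kappa^3$. Moreover, $\|f_{j,k}\|_\star\le B^k$ for $k\le K$, with $B=q^{O(1)}$.*

*Proof.* Put $a_k=\max_j\|f_{j,k}\|_\star$. Compare coefficients in (4), using $\|I-\nabla^2\Gamma_j(0)\|_{\rm op}\le1-1/\kappa$ and Lemma A.3. This gives $a_1\le\kappa$, $a_2\le C\kappa a_1^2$, and
$$a_k\le\kappa\sum_{m=2}^kB_0^m\sum_{k_1+\dots+k_m=k}a_{k_1}\cdots a_{k_m},\qquad B_0=q^{O(1)} .$$
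Unfolding the recursion gives a sum over plane trees with $k$ leaves and fewer than $2k$ vertices. There are at most $16^k$ such trees, and each vertex contributes at most $\kappa B_0$. ∎

### A.4 Avoiding the Zeros of the Partition Function

Let $z$ be uniform on the disc $|z|\le4$, and let $u$ be uniform on the ball $|u|\le1/n$ of $\mathbb C^d$. Define the plurisubharmonic function
$$\Phi(y)=\sum_{j<q}\sum_{t\le n}\mathbb E_{z,u}\log^+\big(4|M_{j,t}(P_j(zy)+u)-1|\big).$$
Our goal is to show that $\Phi(D)$ is small. Subgaussianity gives the crude bound
$$\log^+(4|M_{j,t}(v)-1|)\le3+|v|^2. \tag{5}$$

We first replace $D$ by conditionally Gaussian noise. Let $\gamma\in\mathbb C^{2n}$. For $t\le n$, put $U_t=\mathbf 1\{w_t=0\}Y_t$. For $n<t\le2n$, let the $U_t$ be fresh standard complex Gaussian vectors. Put
$$S=\frac\Lambda n[U_1\cdots U_{2n}],\qquad G=\frac\Lambda n\sum_{t>n}\gamma_tU_t,$$
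$$D^+=D+\frac\Lambda n\sum_{t\le n}\mathbf 1\{w_t=0\}\gamma_tb_t+G,\qquad D'=\Xi+S\gamma .$$

**Lemma A.6.** *The total variation distance between the laws of $D^+$ and $D'$ is at most $e^{-p}$.*

*Proof.* We use Lindeberg's replacement method. Both vectors have the form $\frac1n\sum_t(V_t-b_t)+G$ with independent $V_t$. For $D^+$ and $D'$ respectively,
$$V_t=w_tY_t+\mathbf 1\{w_t=0\}\Lambda\gamma_tb_t,\qquad V_t=w_tb_t+\mathbf 1\{w_t=0\}\Lambda\gamma_tY_t .$$
By the definition of $\mathcal W$, the two laws of $V_t/n$ differ by $\chi=\nu_{Y_t}-\nu_{b_t}$. Here $\nu_Z$ is the image of $\nu\otimes\mathrm{Law}(Z)$ under $(w,Z)\mapsto wZ/n$. By (1) and $\mathbb EY_t=b_t$, the signed measure $\chi$ annihilates all polynomials of degree at most $p$ on $\mathbb C^d=\mathbb R^{2d}$.

Given $(\gamma_t)_{t>n}$, the vector $G$ is $\mathcal N_{\mathbb C}(0,sI)$, and $s\ge\Lambda^2/(2n)$ except with probability $e^{-n/8}$. For such $s$, Cauchy–Schwarz gives
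$$\|\chi*\mathcal N_{\mathbb C}(0,sI)\|_{L^1}^2\le\iint e^{2\operatorname{Re}(y\cdot\bar y')/s}\,\chi(dy)\chi(dy').$$
The Taylor terms of degree at most $p$ integrate to zero. The exponent is at most $8|Z\cdot Z'|/n$ in modulus, where $Z,Z'$ are independent and each is either $b_t$ or a copy of $Y_t$. By (F1) and $|b_t|^2\le\sqrt d$, we have $\|Z\cdot Z'\|_{L^m}\le Cm\sqrt d$. The integral is therefore at most $C\sum_{m>p}(C\sqrt d/n)^m$.

Replacing the $V_t$ one at a time gives a distance of at most $n(C\varrho)^{p/2}+e^{-n/8}\le e^{-p}$. ∎

The next lemma is where the exponent $2/3$ arises. Given $w$, the $U_t$ are independent and admissible.

**Lemma A.7.** *Condition on $w$. Let $Q(y)=\sum_{k=1}^KQ_k[y^k]$ be deterministic, with symmetric $Q_k$ and $\|Q_k\|_\star\le q^{O(k)}$. Then*
$$Q(S\gamma)=N(\gamma)+J(\gamma)\gamma,$$
*where $N$ is a vector polynomial and $J$ is a matrix polynomial, with coefficients depending on $S$, and*
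$$\|N(\sqrt2\gamma)\|_{L^p}+\|J(\sqrt2\gamma)\|_{L^p}\le q^{O(1)}\sqrt\varrho .$$

*Proof.* In this proof, $\lesssim$ hides factors $q^{O(k)}$. Let $v_t$ be the columns of $S$. By (F1), in every $L^m$ with $m\le q^{O(1)}$,
$$|v_t|\lesssim\frac{\sqrt d}n,\qquad\|S\|_{\rm op}\lesssim\frac{\sqrt{n+d}}n,\qquad\|S\|_4^2\le\sqrt{\min(d,2n)}\,\|S\|_{\rm op}^2\lesssim\varrho .$$
For the operator norm, the deterministic parts of the $U_t$ contribute at most $\sqrt n\,R=q^2\sqrt d$ before scaling.

Expand
$$Q_k[(S\gamma)^k]=\sum_{t\in[2n]^k}\gamma_{t_1}\cdots\gamma_{t_k}\,Q_k[v_{t_1},\dots,v_{t_k}].$$
Call an entry of a tuple *single* if its value occurs only once. At most $k^k(2n)^{(k+j)/2}$ tuples have exactly $j$ singles. Assign the tuples with one or two singles to $J(\gamma)\gamma$, and all others to $N$. By Lemma A.1, it suffices to show, for each $k$, that the squared $L^p$ norms of the coefficients sum to $\lesssim\varrho^k$. In each case below we condition on the repeated columns and then use Hölder's inequality.

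*Coefficients of $N$.* For $j=0$, the bound on $|v_t|$ gives the sum $\lesssim n^{k/2}(d/n^2)^k\le\varrho^k$. For $j\ge3$, Lemma A.4(a) gives
$$\lesssim n^{(k+j)/2}\,\frac{d^{k-j}d^{(j+1)/2}}{n^{2k}}=\sqrt d\,\Big(\frac{\sqrt d}n\Big)^j\Big(\frac d{n^{3/2}}\Big)^{k-j}\le\varrho^kd^{1/2-j/6}\le\varrho^k .$$

*Coefficients of $J$.* Factor out the variable $\gamma_{t_a}$ at the first single position $a$. The remaining tuple $t'$ has length $k-1$ and at most one single. For fixed $a$ and $t'$, the coefficient is the matrix $WS'$, where $W=Q_k[v_{t'},\cdot]$ and $S'$ is $S$ with some columns set to zero.

If $t'$ has no single, use $\|WS'\|_4\le\|W\|_{\rm op}\|S\|_4$. The sum is $\lesssim(d/n^{3/2})^{k-1}\varrho\le\varrho^k$.

If $t'$ has one single, use $\|WS'\|_4\le\|W\|_4\|S\|_{\rm op}$ and Lemma A.4(b). The sum is
$$\lesssim n^{k/2}\,\frac{d^{k-1}}{n^{2k-2}}\,\frac{n+d}{n^2}=\Big(\frac d{n^{3/2}}\Big)^{k-2}\Big(\frac d{n^2}+\frac{d^2}{n^3}\Big)\le2\varrho^k .$$

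Finally, $\sum_{k\ge1}q^{O(k)}\varrho^{k/2}\le q^{O(1)}\sqrt\varrho$ for $C_0$ large. ∎

**Lemma A.8.** $\mathbb E\Phi(D)\le e^{-p/4}$.

*Proof.* The vectors $D$, $D^+$ and $D'$ have $L^p$ norm at most $n$. By (5) and Lemma A.5, the values of $\Phi$ and of the $P_j$ at these vectors have $L^2$ norm at most $n^{O(K)}\le e^{O(q^4)}$. Hence (F4), Lemma A.6 and Cauchy–Schwarz give
$$\mathbb E\Phi(D)\le\mathbb E\Phi(D^+)\le\mathbb E\Phi(D')+e^{O(q^4)-p/2}.$$

By (3), we have $|\Xi|\le q^{O(1)}\varrho$ except with probability $e^{-p}$. The exceptional event contributes at most $e^{O(q^4)-p/2}$. Fix $w$ outside it, and fix $j,t,z,u$. Write
$$P_j(z(\Xi+y))+u=Q_0+Q(y),\qquad Q(0)=0 .$$
The binomial expansion and Lemma A.5 give $|Q_0|\le q^{O(1)}\varrho$ and $\|Q_k\|_\star\le2(8B)^k$. So Lemma A.7 applies.

For fixed $S$ and $\gamma$, the function
$$\eta\mapsto M_{j,t}\big(Q_0+N(\gamma+\eta)+J(\gamma+\eta)(\gamma-\eta)\big)$$
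is entire, and its value at $\eta=0$ is $M_{j,t}(P_j(zD')+u)$. By (F4), the corresponding term of $\mathbb E\Phi(D')$ is at most
$$\mathbb E\log^+\big(4|M_{j,t}(v+J'(\gamma-\eta))-1|\big),\qquad v=Q_0+N(\gamma+\eta),\quad J'=J(\gamma+\eta).$$
Now $\gamma-\eta$ is independent of $(S,\gamma+\eta)$, and hence of $(v,J')$.

By Lemma A.7, $|v|+\|J'\|_4\le q^{O(1)}\sqrt\varrho$ except with probability $2e^{-p}$. When this holds, Lemma A.2 bounds the conditional $L^p$ norm of $4|M_{j,t}-1|$ by $1/e$. Since $\log^+a\le a^p$, the contribution is at most $e^{-p}$. On the exceptional event, (5) and Cauchy–Schwarz bound the contribution by $n^{O(1)}e^{-p/2}$.

Sum over $j$ and $t$, and recall that $p=q^5$. ∎

**Lemma A.9.** *With probability at least $1-13e^{-p/4}$ over $w$ and the second dataset, all the iterates are defined, $\Psi(w)=\theta^{(q)}-\theta^{(0)}$, and $|\zeta_q-P_q(D)|\le e^{-q^2}$.*

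*Proof.* By Markov's inequality, $\Phi(D)\le1/12$ and $|D|\le n^3$ with the stated probability. Work on this event, and put $r=1/(4nd)$.

For $|z|\le2$ and $|u|\le r$, apply the sub-mean inequality on the product of a disc of radius $2$ and a ball of radius $1/n-r$ centered at $(z,u)$. The volume ratio is $4(1-\frac1{4d})^{-2d}\le8$. So each integrand of $\Phi(D)$ is at most $8/12<\log2$ at $(z,u)$, that is,
$$|M_{j,t}(P_j(zD)+u)-1|\le1/2 .$$
Thus $\Gamma_j$ is holomorphic and bounded by $1$ on these balls. By Cauchy's estimates, $|\nabla\Gamma_j|\le2/r$ and $\|\nabla^2\Gamma_j\|_{\rm op}\le16/r^2$ on the concentric balls of radius $r/2$.

By (4), $P_{j+1}(zD)$ is the Taylor polynomial of degree $K$, in $z$, of $P_j(zD)-\nabla\Gamma_j(P_j(zD))+zD$. The middle term is holomorphic and bounded by $2/r$ on $|z|\le2$. So the remainder at $z=1$ is at most $2^{1-K}/r$.

Let $e_j=|\zeta_j-P_j(D)|$, so that $e_0=0$. As long as $e_j\le r/2$, the next iterate is defined, and
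$$e_{j+1}\le(1+16/r^2)e_j+2^{1-K}/r .$$
By induction, $e_j\le n^{O(q)}2^{-q^3}\le e^{-q^2}\le r/2$ for all $j\le q$.

Finally, (4) gives $|\theta^{(q)}-\theta^{(0)}|\le2R+q(2/r+n^3)\le n^4$. ∎

### A.5 Concentration Result

*Proof of Theorem 4.1.* Let $H=\mathbb E_wP_q(D)$. On the exceptional event of Lemma A.9, use $|\Psi|\le n^4$, $\|P_q(D)\|_{L^2}\le e^{O(q^4)}$ and Cauchy–Schwarz. This gives
$$\mathbb E|\widehat\theta-\vartheta_q-H|\le2e^{-q^2}.$$
Hence $|\widehat\theta-\theta^*-H|\le2/n$ except with probability $2ne^{-q^2}$. It remains to bound the coordinate $H_i$.

The vector $P_q(D)$ is a polynomial of degree at most $K$ in the vectors $w_tY_t$. By (2), averaging over $w$ removes every monomial of degree at least two in some $w_tY_t$. So $H_i$ is affine in each $X_t$. Expanding at $X=0$ gives $H_i=\sum_{k=1}^K\sum_{j=0}^kH_{k,j}$, where
$$H_{k,j}=\frac{k!}{(k-j)!\,n^j}\sum_{t_1<\dots<t_j}\mathbb E_w\Big[w_{t_1}\cdots w_{t_j}\,f_{q,k}[X_{t_1},\dots,X_{t_j},\Xi^{k-j}]_i\Big].$$
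Put $x=\log(8/\delta)$.

*First order.* We have $H_{1,0}=0$, because $\mathbb E_w\Xi=0$. Also $H_{1,1}=(f_{q,1}\frac1n\sum_tX_t)_i$, which is at most $\kappa\sqrt{2x/n}$ in modulus with probability at least $1-\delta/4$.

*Second order.* We have $H_{2,2}=n^{-2}\sum_{t\ne t'}X_t^TEX_{t'}$ for a matrix $E$ with $\|E\|_{\rm op}\le C\kappa^3$. Splitting the indexes at random into two groups writes $H_{2,2}$ as an average of variables $\frac4nX^TEX'$, with $X,X'$ independent and subgaussian. Jensen's inequality and two uses of subgaussianity give
$$\mathbb Ee^{yH_{2,2}}\le\big(1-16y^2\|E\|_{\rm op}^2/n^2\big)^{-d/2},\qquad|y|<\frac n{4\|E\|_{\rm op}}.$$
So $|H_{2,2}|\le C\kappa^3(\sqrt{dx}+x)/n$ with probability at least $1-\delta/4$. Since $n\ge\kappa^4x$, the term $\kappa^3x/n$ is at most $\kappa\sqrt{x/n}$.

*Remaining terms.* Each summand of $H_{k,j}$ is a $j$-linear form in the $X_{t_l}$. By Lemma A.5, (3) and Hölder's inequality, its Frobenius norm is at most $q^{O(k)}d^{j/4}(\sqrt d/n)^{k-j}$. Apply (F2) $j$ times, each time grouping by the largest remaining index, and then (F1). This gives
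$$\|H_{k,j}\|_{L^p}\le q^{O(k)}n^{-j/2}d^{j/4}(\sqrt d/n)^{k-j}=q^{O(k)}(\sqrt d/n)^{k-j/2}.$$
For $k\ge2$ and $(k,j)\neq(2,2)$, we have $k-j/2\ge1+k/6$. The sum of these terms therefore has $L^p$ norm at most
$$\frac{\sqrt d}n\sum_{k\ge2}(k+1)\big(q^{O(1)}\varrho^{1/6}\big)^k\le\frac{\sqrt d}n .$$
It is at most $3\sqrt d/n$ in modulus except with probability $e^{-p}$.

The failure probabilities, including $e^{-q}$ for the first dataset, sum to at most $\delta$. Curvature was used only within distance $R$ of $\theta^*$. ∎

### A.6 Results on Significance and Power

*Proof of Theorem 4.2.* Since $\nabla^2\ell\preceq I$, setting the $i$-th coordinate of $\theta^*$ to zero shows that
$$|\theta_i^*|\ge\sqrt{2\Delta}\qquad(i\in I^*). \tag{6}$$
If $\Delta>2\varepsilon^2$, this exceeds $2\varepsilon$. An index $i\notin I^*$ is classified correctly whenever $|\widehat\theta_i-\theta^*_i|\le\varepsilon$, and under this condition on $\Delta$ so is an index $i\in I^*$. Theorem 4.1 gives the bounds on $\alpha$ and $\beta$. For the last claim, take a union bound over $i$ and solve the two conditions for $n$. ∎

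*Proof of Proposition 4.1.* Let $\tilde\theta$ be the maximum likelihood estimate and let $\bar X=\frac1n\sum_tX_t$. Then $\nabla\bar A(\tilde\theta)-\nabla\bar A(\theta^*)=\bar X$, so $|\tilde\theta-\theta^*|\le\kappa|\bar X|$. By Lemma A.3 with $m=3$ and Taylor's formula,
$$\big|\tilde\theta-\theta^*-\nabla^2\bar A(\theta^*)^{-1}\bar X\big|\le C\kappa^3|\bar X|^2 .$$
Subgaussian tail bounds now give, with probability at least $1-\delta$,
$$\max_i|\tilde\theta_i-\theta^*_i|\le\varepsilon':=C\big(\kappa\sqrt{x/n}+\kappa^3(d+x)/n\big).$$
The two bounds on the Hessian give $n\tilde\theta_i^2/\kappa\le\lambda_i\le n\tilde\theta_i^2$. By (6), the critical value $n\varepsilon'^2$ succeeds as soon as $\sqrt{2\Delta}>(1+\sqrt\kappa)\varepsilon'$. ∎

### A.7 Lower Bounds

Here $\mathbf t(s,a)=a\in\mathbb R^d$, and we write $\theta=(u,y)\in\mathbb R\times\mathbb R^{d-1}$. A space with $\frac12I\preceq\nabla^2A\preceq4I$ everywhere is regular, and its gap is at least $\min_{i\in I^*}(\theta_i^*)^2/4$. Put $\epsilon=2\sqrt\Delta$.

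*Proof of Theorem 4.3(1).* It suffices to prove each term in some regular space.

**First term.** Take $\pi_\theta=\mathcal N(\theta,I)$. Under $\theta^*=0$, some output $\{i\}$ has probability at most $\delta/d$. When $\theta^*$ is $\epsilon$ times the $i$-th basis vector, that output has probability at least $1/2$. The data processing inequality gives $2n\Delta\ge\frac12\log(d/\delta)-\log2$.

The first term dominates when $\Delta\le1/d$. For the second term, we may therefore assume that $\Delta>1/d$ and $n\le d$.

**The space.** Let $\tau=c_1/\log d$, with $c_1$ a small constant. Fix a $C^2$ function $\psi$ with $\psi(z)=z$ on $[-1,1]$, $|\psi|\le2$ and $|\psi'|,|\psi''|\le1$. Put $v(z)=1+\tau\psi(\tau z)$. Let $P$ be the law of $(Z,Y)$, where $Z\sim\mathcal N(0,1)$ and $Y|Z\sim\mathcal N(0,v(Z)I)$. Take
$$h=P+d^{-2}\mathcal N(0,(1+4\tau)I).$$
Then
$$A(\theta)=\tfrac12|\theta|^2+\log\big(\mathbb Ee^{\varphi_Z(\theta)}+d^{-2}e^{2\tau|\theta|^2}\big),\qquad\varphi_Z(\theta)=\tfrac\tau2\psi(\tau(u+Z))|y|^2 .$$

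Let $r=\tau|\theta|^2$. Since $|\varphi_Z|\le r$, the first component has weight $\omega\le\min(1,d^2e^{-r})$ under $\pi_\theta$. Direct differentiation gives
$$|\nabla\varphi_Z-4\tau\theta|^2\le C(\tau r+\tau^2r^2),\qquad\|\nabla^2\varphi_Z\|_{\rm op}\le C(\tau+\tau^2r).$$
The Hessian of the logarithm in $A$ is the weighted mean of the Hessians of the exponents plus the covariance of their gradients. Therefore
$$\|\nabla^2A-I\|_{\rm op}\le C\tau+C\omega(\tau r+\tau^2r^2)\le Cc_1\le\tfrac12,$$
and the space is regular.

**The hypotheses.** We use Ingster's mixture method (Ingster and Suslina 2003). Under $\mathcal H_1$, let $\theta=(\epsilon,0)$. Under $\mathcal H_0$, let $u=0$, and let $y$ have independent random signs and entries of equal modulus, with $|y|^2=2\epsilon/\tau^2$.

In both cases the second component has weight at most $d^{-2}e^{3r}\le d^{-3/2}$, for $c_0$ small. So it appears in the sample with probability $o(1)$ as $d\to\infty$.

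Within the first component, the density of $Z$ is proportional to $e^{-z^2/2+\epsilon z}$ under $\mathcal H_1$, and to $e^{-z^2/2+\epsilon\psi(\tau z)/\tau}$ under $\mathcal H_0$. These functions coincide on $|z|\le1/\tau$, and both laws have mass at most $Ce^{-1/(4\tau^2)}$ elsewhere. So the two laws of $(Z_1,\dots,Z_n)$ are within $o(1)$ in total variation.

Given the $Z_t$, the signs of $y$ are still uniform, and $Y_t\sim\mathcal N(v(Z_t)y,v(Z_t)I)$. Put $V=\sum_tv(Z_t)\le2n$, and let $y'$ be an independent copy of $y$. The conditional laws satisfy
$$1+\chi^2=\mathbb Ee^{Vy\cdot y'}\le\exp\Big(\frac{V^2|y|^4}{2(d-1)}\Big)\le\exp\Big(\frac{8n^2\epsilon^2}{\tau^4(d-1)}\Big).$$
If $n$ is below a small multiple of $\tau^2\sqrt{d/\Delta}$, the hypotheses are thus within $1/2$ in total variation. No rule can then decide whether $u=0$ with error at most $1/8$.

**The gap.** Multiply $h$ by $e^{-\theta^\circ\cdot a}$, where $\theta^\circ=(0,2,\dots,2)$. This translates all the parameters by $\theta^\circ$ and changes none of the laws. Since $|y_l|\le1$ for large $d$, the last $d-1$ coordinates become at least $1$. All the instances then have gap at least $\Delta$. ∎

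*Proof of Theorem 4.3(2).* Let $\mathbf e$ be the first basis vector, and take $h=\mathcal N(0,I)+\mathcal N(\mathbf e,2I)$. Let $\omega_\theta\in(0,1)$ be defined by $\operatorname{logit}\omega_\theta=u+|\theta|^2/2$. Then
$$\nabla A=\theta+\omega_\theta(\theta+\mathbf e),\qquad\nabla^2A=(1+\omega_\theta)I+\omega_\theta(1-\omega_\theta)(\theta+\mathbf e)(\theta+\mathbf e)^T .$$
Since $1-\omega_\theta\le e^{(1-|\theta+\mathbf e|^2)/2}$, we have $I\preceq\nabla^2A\preceq4I$.

**The statistic.** Let $(\bar a_1,\bar a_y)$ be the mean action, and let $\tilde u$ be the maximum likelihood estimate of $u$. Let $\phi:[0,\infty)\to[1/2,1)$ be the inverse of $\omega\mapsto2(1+\omega)^2\operatorname{logit}\omega$. This formula gives
$$\phi(z)-\tfrac12\ge\min(1,z)/C,\qquad0\le z\phi'(z)\le C\min(1,z).$$
The likelihood equations show that $\tilde u=0$ exactly when $W:=\bar a_1-\phi(|\bar a_y|^2)$ vanishes. Moreover, $\partial\tilde u/\partial\bar a_1\in[1/4,1]$ and $n\tilde u^2\le\lambda_1\le4n\tilde u^2$. Hence
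$$nW^2/16\le\lambda_1\le4nW^2 .$$

**Its location.** Let $\theta^*=(u,0)$ with $u\in[0,1]$. Write $\omega_u=\omega_{\theta^*}$ and $b=\min(1,d/n)$. Given the number $N\sim\mathrm{Bin}(n,\omega_u)$ of draws from the second component, $|\bar a_y|^2$ has the law of $(1+N/n)\chi^2_{d-1}/n$. By Chebyshev's inequality, for $n$ and $d$ large, with probability at least $3/4$,
$$|W-m(u)|\le C(n^{-1/2}+bd^{-1/2}),$$
where
$$m(u)=u+\omega_u(1+u)-\phi\big((1+\omega_u)(d-1)/n\big).$$
The function $m$ is $C$-Lipschitz, with $m(0)\le-b/C$ and $m(1)>0$. So it has a zero $u^*\in[b/C^2,1]$.

**Conclusion.** Suppose that the GLR rule is $\delta$-correct with $n<c_0d/\sqrt\Delta$. Comparing $u=0$ with $u=\epsilon$ by Pinsker's inequality shows that $n\ge1/(C\Delta)$. On the other hand, $b/\sqrt\Delta\ge\min(\Delta^{-1/2},1/c_0)\ge c_0^{-1/2}$. For $c_0$ small and $d_0$ large, it follows that $u^*\ge\epsilon$, and that $n^{-1/2}+bd^{-1/2}$ is an arbitrarily small multiple of $b$.

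There is therefore a number $\lambda^\circ$ such that $\lambda_1>\lambda^\circ$ with probability at least $3/4$ under $u=0$, and $\lambda_1<\lambda^\circ$ with probability at least $3/4$ under $u=u^*$. Every critical value errs with probability at least $3/4$ on one of these two instances, which is a contradiction. ∎
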